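\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}

\renewcommand{\thesection}{\Roman{section}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Uad}{\mathcal{U}_{\rm ad}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\supp}{supp}

\title{\bf A Short Proof of the Characterization of Singular Arcs\\
in Average Optimal Control-Affine Problems with Scalar Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the minimization of an average terminal cost over a family of
control-affine systems with a common bounded scalar control and free final
state. Aronna, de Lima Monteiro and Sierra showed that a minimizer exists and
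described its bang and singular arcs through an averaged switching function.
We give a short, self-contained proof of their theorem, including the Maximum
Principle on which it rests, from one Gr\"onwall estimate and one product
rule. The data are assumed measurable in the parameter and uniformly Lipschitz
in the state. For the necessary conditions, the cost is differentiable at the
optimal final states, and the vector fields are $C^2$ near the optimal
trajectories, with second derivatives bounded along them.
\end{abstract}

\section{Introduction}
In an {\em average}, or {\em ensemble}, optimal control problem, a single
control drives a family of systems indexed by a random parameter $\omega$, and
the expected cost is minimized. When the control enters linearly, the maximum
condition leaves it undetermined wherever the switching function vanishes. One
then looks for a formula for the control on these {\em singular arcs}.

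The problem studied here, called $(P)$, is to minimize
\[
J[u]:=\int_\Omega g(x_u(T,\omega),\omega)\,d\mu(\omega)
\]
over $\Uad:=\{u\in L^\infty(0,T;\mathbb R): u(t)\in U(t)\text{ a.e.}\}$, where
$x_u(\cdot,\omega)$ is the solution in $\mathbb R^n$ of
\begin{equation}\label{state}
\dot x=f(x,u(t),\omega):=f_0(x,\omega)+u(t)f_1(x,\omega),\qquad x(0)=x_0 .
\end{equation}

The main theorem of Aronna, de Lima Monteiro and Sierra
\cite[Theorem V.2]{AMS} gives a minimizer of $(P)$, an adjoint state, the
bang-bang law and a feedback formula on singular arcs. Existence is obtained
there from weak-$*$ compactness and a compactness theorem for trajectories,
applied for each $\omega$. The Maximum Principle is quoted from Bettiol and
Khalil \cite{BK}, who treat much more general problems by approximating $\mu$
with finitely supported measures. A second proof, in \cite{AMS2}, lifts the
system to $L^2(\mu;\mathbb R^n)$ and uses needle variations and the evolution
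operator of the linearized system. The works closest to our approach are those
of Scagliotti \cite{S}, Scagliotti and Surowiec \cite{SS} and, above all,
Aronna, Machado and Sierra \cite{AMaS}. In \cite{SS,AMaS} the data are only
measurable in $\omega$, and first-order conditions follow from the Fr\'echet
differentiability of the control-to-state map; see \cite[Remark 5.7]{AMaS} for
the resulting Maximum Principle. These two papers have further aims and assume
more smoothness than \cite{AMS}, for instance a locally Lipschitz gradient of
the cost.

We prove the whole of \cite[Theorem V.2]{AMS} from two elementary facts. The
first is that trajectories are Lipschitz functions of the {\em primitive} of
the control, uniformly in $\omega$. Existence then reduces to the
Arzel\`a--Ascoli theorem for one sequence of real functions, in which $\omega$
does not appear. The second is the product rule for $p\cdot y$, where $p$ is
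the adjoint state. Applied to the difference quotients of the trajectories in
a single direction, it gives the Maximum Principle. These quotients only have
to be bounded, which the first fact ensures, so we never prove that they
converge. Applied twice more, the same rule gives the singular control. Thus
we need no weak topology, compactness of trajectories, approximation of $\mu$,
needle variation, or derivative of the control-to-state map.

The individual devices are classical, and our contribution is this short route
through them. Passing to the primitive of the control goes back to Goh
\cite{Goh}; for continuity with respect to it, see Sussmann \cite{Sus}.
Pairing the adjoint state with a finite increment of the trajectory is
Rozonoer's method \cite{Roz}. Increment formulas for ensembles appear in
\cite{CPS,CPSA}, and \cite{CPS} also replaces needle variations by weak ones
in the control-affine case. The final Lie bracket computation is the usual one
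\cite{SL}, and is also the one used in \cite{AMS}.

Section \ref{prelim} fixes the setting. Section \ref{exist} proves the
estimate and existence, Section \ref{noc} the Maximum Principle, and Section
\ref{char} the main theorem. Section \ref{concl} concludes.

\section{Preliminaries}\label{prelim}
A prime denotes differentiation in $x$, and the Lie bracket is
$[X,Y]:=Y'X-X'Y$. We write $\mathcal L$ for the Lebesgue $\sigma$-algebra of
$[0,T]$ and $\mathcal B$ for the Borel $\sigma$-algebra of $\mathbb R$. The
arguments $t$ and $\omega$ are often omitted. The following assumptions are
called {\bf (A0)}.
\begin{itemize}
\item[(i)] $(\Omega,\mathcal F,\mu)$ is a probability space. For a.e.\ $t$,
the set $U(t)=[u_{\min}(t),u_{\max}(t)]$ is a non-empty interval contained in
a fixed interval $[-R,R]$. The graph of $U$ is
$\mathcal L\otimes\mathcal B$-measurable, and $\Uad\neq\emptyset$.
\item[(ii)] Each $\varphi\in\{f_0,f_1,g\}$ is measurable in $\omega$, and
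there is a constant $k$ such that
\[
|\varphi(0,\omega)|\le k,\qquad
|\varphi(x,\omega)-\varphi(z,\omega)|\le k|x-z|
\qquad\text{for all }x,z\in\mathbb R^n,\ \omega\in\Omega .
\]
\end{itemize}
We represent controls by functions with values in $[-R,R]$. Set $L:=k(1+R)$
and $B:=(1+|x_0|)e^{LT}$. For $|u|\le R$, the map $f$ is $L$-Lipschitz in $x$
and $|f|\le L(1+|x|)$. So \eqref{state} has a unique solution, and
Gr\"onwall's inequality gives, for all $u\in\Uad$ and $\omega\in\Omega$,
\begin{equation}\label{bounds}
1+|x_u|\le B,\qquad |\dot x_u|\le LB,\qquad |f_i(x_u)|\le kB,\qquad
|g(x_u(T))|\le kB .
\end{equation}

The function $x_u$ is jointly measurable in $(t,\omega)$, as the pointwise
limit of its Picard iterates. Hence $J$ is well defined and bounded. The
functions $u_{\min}$ and $u_{\max}$ are measurable too. Indeed, fix
$u^*\in\Uad$ and, for $q\in\mathbb Q$, let $u^q(t)$ equal $q$ if $q\in U(t)$
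and $u^*(t)$ otherwise. Each $u^q$ is measurable, and $u_{\min}=\inf_q u^q$,
$u_{\max}=\sup_q u^q$ a.e.

\section{Existence of optimal control}\label{exist}

\begin{lemma}\label{estimate}
Under {\bf (A0)} there is a constant $C$ such that, for all $u,v\in\Uad$ and
$\omega\in\Omega$,
\[
\|x_v(\cdot,\omega)-x_u(\cdot,\omega)\|_\infty\le C\|w\|_\infty,
\qquad\text{where } w(t):=\int_0^t(v-u)\,ds .
\]
\end{lemma}
\begin{proof}
Put $y:=x_v-x_u$ and $b:=f_1(x_u)$, so that
\begin{equation}\label{difference}
\dot y=f(x_v,v)-f(x_u,v)+(v-u)\,b,\qquad y(0)=0 .
\end{equation}
By \eqref{bounds}, $b$ is Lipschitz in $t$, with $|b|\le kB$ and
$|\dot b|\le kLB$. Since
$\int_0^t(v-u)b\,ds=w(t)b(t)-\int_0^t w\dot b\,ds$, we obtain
\[
|y(t)|\le L\int_0^t|y|\,ds+kB(1+LT)\|w\|_\infty .
\]
Gr\"onwall's inequality gives the claim with $C=kB(1+LT)e^{LT}$.
\end{proof}

\begin{theorem}[Existence]\label{existence}
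Under {\bf (A0)}, problem $(P)$ has a global minimizer.
\end{theorem}
\begin{proof}
Let $(u_j)$ be a minimizing sequence. The primitives
$w_j(t):=\int_0^tu_j\,ds$ are $R$-Lipschitz and vanish at $0$. By the
Arzel\`a--Ascoli theorem, a subsequence converges uniformly to a Lipschitz
function $\bar w$ with $\bar w(0)=0$. The limit inherits the inequalities
\[
\int_s^t u_{\min}\,d\sigma\le \bar w(t)-\bar w(s)\le\int_s^t u_{\max}\,d\sigma
\qquad(s\le t),
\]
so its derivative $\bar u$ belongs to $\Uad$. By Lemma \ref{estimate},
$|J[u_j]-J[\bar u]|\le kC\|w_j-\bar w\|_\infty\to0$ along the subsequence.
\end{proof}

\section{Necessary optimality conditions}\label{noc}

\begin{definition}\label{local}
A pair $(\bar u,\bar x)$, with $\bar u\in\Uad$ and $\bar x=x_{\bar u}$, is a
{\em $W^{1,1}$-local minimizer} if, for some $\eta>0$, one has
$J[\bar u]\le J[u]$ whenever $u\in\Uad$ and
$\|x_u(\cdot,\omega)-\bar x(\cdot,\omega)\|_{W^{1,1}}\le\eta$ for all
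$\omega\in\Omega$.
\end{definition}

The following assumptions on such a pair are called {\bf (A1)}.
\begin{itemize}
\item[(i)] For each $\omega$, the function $g(\cdot,\omega)$ is differentiable
at $\bar x(T,\omega)$.
\item[(ii)] For each $\omega$ and $i=0,1$, the field $f_i(\cdot,\omega)$ is
$C^2$ near the curve $\bar x([0,T],\omega)$. Moreover,
$f_i''(\bar x(t,\omega),\omega)$ is bounded on $[0,T]\times\Omega$.
\end{itemize}
Let $A:=f_0'(\bar x)+\bar uf_1'(\bar x)$. For each $\omega$, define the
{\em adjoint state} $p(\cdot,\omega)$ as the solution of the linear equation
\begin{equation}\label{adjoint}
-\dot p=A^\top p,\qquad -p(T,\omega)=\nabla_xg(\bar x(T,\omega),\omega).
\end{equation}
The Lipschitz bounds give $|A|\le L$ and $|p(T)|\le k$. Therefore
$|p|\le ke^{LT}$, and $p$ is Lipschitz in $t$. The derivatives of the data
along $\bar x$ are jointly measurable, being pointwise limits of first or
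second difference quotients. So is $p$, by Picard iteration. For bounded,
jointly measurable $y:[0,T]\times\Omega\to\mathbb R^n$ we may thus set
\[
\av{y}(t):=\int_\Omega p(t,\omega)\cdot y(t,\omega)\,d\mu(\omega).
\]
The {\em switching function} is $\Psi:=\av{f_1(\bar x)}$.

\begin{lemma}\label{product}
Assume {\bf (A0)} and {\bf (A1)}. Let $y$ and $r$ be bounded and jointly
measurable. Suppose that each $y(\cdot,\omega)$ is absolutely continuous, with
$\dot y=Ay+r$ a.e. Then
\[
\av{y}(t)=\av{y}(0)+\int_0^t\av{r}(s)\,ds\qquad\text{for all }t\in[0,T].
\]
\end{lemma}
\begin{proof}
By \eqref{adjoint}, $\frac{d}{dt}(p\cdot y)=p\cdot r$. Integrate over $[0,t]$,
then over $\Omega$, and use Fubini's theorem.
\end{proof}

\begin{theorem}[Maximum Principle]\label{pmp}
Assume {\bf (A0)}, and let $(\bar u,\bar x)$ be a $W^{1,1}$-local minimizer
satisfying {\bf (A1)}. Then the solution $p$ of \eqref{adjoint} satisfies, for
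a.e.\ $t$,
\begin{equation}\label{max}
\int_\Omega p\cdot f(\bar x,\bar u(t),\omega)\,d\mu
=\max_{u\in U(t)}\int_\Omega p\cdot f(\bar x,u,\omega)\,d\mu .
\end{equation}
\end{theorem}
\begin{proof}
The integral on the right equals $\av{f_0(\bar x)}(t)+u\Psi(t)$. It is
maximized by the admissible control $v$ equal to $u_{\max}$ where $\Psi>0$ and
to $u_{\min}$ elsewhere. Put $h:=v-\bar u$. Then $h\Psi\ge0$ a.e., and
\eqref{max} says that $h\Psi=0$ a.e. It therefore suffices to show that
$\int_0^Th\Psi\,dt\le0$.

For $0<\varepsilon\le1$, the control $u_\varepsilon:=\bar u+\varepsilon h$ is
admissible. Write its trajectory as
$x_\varepsilon=\bar x+\varepsilon y_\varepsilon$. Lemma \ref{estimate} and
\eqref{difference} give
\[
|y_\varepsilon|\le 2RTC,\qquad |\dot y_\varepsilon|\le 2RTCL+2RkB
\]
for all $\omega$. Hence $J[u_\varepsilon]\ge J[\bar u]$ for small
$\varepsilon$, by Definition \ref{local}. Next, $y_\varepsilon(0)=0$ and
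$\dot y_\varepsilon=Ay_\varepsilon+r_\varepsilon$, where
\[
r_\varepsilon:=hf_1(x_\varepsilon)+
\Big(\frac{f(\bar x+\varepsilon y_\varepsilon,\bar u)-f(\bar x,\bar u)}
{\varepsilon}-Ay_\varepsilon\Big).
\]
The term in parentheses is bounded by $2L|y_\varepsilon|$. It tends to $0$ at
each $(t,\omega)$ as $\varepsilon\to0$, because $y_\varepsilon$ is bounded and
$f(\cdot,\bar u(t),\omega)$ is differentiable at $\bar x(t,\omega)$. Thus
$r_\varepsilon$ is uniformly bounded and tends pointwise to $hf_1(\bar x)$. In
the same way,
\[
\frac{g(\bar x(T)+\varepsilon y_\varepsilon(T))-g(\bar x(T))}{\varepsilon}
+p(T)\cdot y_\varepsilon(T)
\]
is bounded by $2k|y_\varepsilon(T)|$ and tends to $0$ for each $\omega$.
Dominated convergence and Lemma \ref{product} now give
\[
0\le\frac{J[u_\varepsilon]-J[\bar u]}{\varepsilon}
=-\av{y_\varepsilon}(T)+o(1)
=-\int_0^T\av{r_\varepsilon}\,dt+o(1)
\;\longrightarrow\;-\int_0^Th\Psi\,dt .\qedhere
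\]
\end{proof}

\section{Control characterization}\label{char}
In this section all vector fields and brackets are evaluated at
$(\bar x(t,\omega),\omega)$.

\begin{theorem}[Characterization of the optimal control]\label{main}
Under {\bf (A0)}, problem $(P)$ has a global, and hence $W^{1,1}$-local,
minimizer. Let $(\bar u,\bar x)$ be any $W^{1,1}$-local minimizer satisfying
{\bf (A1)}. Then there is a bounded, jointly measurable function $p$,
Lipschitz in $t$, that satisfies \eqref{adjoint} and \eqref{max}. With
$\Psi=\int_\Omega p\cdot f_1\,d\mu$, one has, for a.e.\ $t$,
\begin{equation}\label{bang}
\bar u(t)=\begin{cases}
u_{\max}(t)&\text{if }\Psi(t)>0,\\
u_{\min}(t)&\text{if }\Psi(t)<0.
\end{cases}
\end{equation}
Almost everywhere on the singular set $\{\Psi=0\}$, and in particular on every
singular arc,
\begin{equation}\label{singular}
\int_\Omega p\cdot[f_0,[f_0,f_1]]\,d\mu
+\bar u(t)\int_\Omega p\cdot[f_1,[f_0,f_1]]\,d\mu=0 .
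\end{equation}
Consequently, at almost every point of that set where the second integral is
not zero,
\begin{equation}\label{feedback}
\bar u(t)=-\frac{\int_\Omega p\cdot[f_0,[f_0,f_1]]\,d\mu}
{\int_\Omega p\cdot[f_1,[f_0,f_1]]\,d\mu}.
\end{equation}
\end{theorem}
\begin{proof}
The minimizer is given by Theorem \ref{existence}, and $p$ was constructed in
Section \ref{noc}. By Theorem \ref{pmp}, $\bar u(t)$ maximizes $u\Psi(t)$ over
$U(t)$, which gives \eqref{bang}.

Let $Z$ be $f_1$ or $[f_0,f_1]$. By \eqref{bounds}, the bound $|f_i'|\le k$
and {\bf (A1)}-(ii), the field $Z$ is $C^1$ near each curve
$\bar x([0,T],\omega)$, and $Z$, $Z'$ are uniformly bounded along $\bar x$.
For $y:=Z(\bar x)$, the chain rule gives
\[
\dot y-Ay=Z'(f_0+\bar uf_1)-(f_0'+\bar uf_1')Z=[f_0,Z]+\bar u\,[f_1,Z].
\]
So Lemma \ref{product} applies to both choices of $Z$. It shows that $\Psi$
and $\Phi:=\av{[f_0,f_1]}$ are Lipschitz, with
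\[
\dot\Psi=\Phi,\qquad
\dot\Phi=\av{[f_0,[f_0,f_1]]}+\bar u\,\av{[f_1,[f_0,f_1]]}\qquad\text{a.e.}
\]
The derivative of a Lipschitz function on $[0,T]$ vanishes a.e.\ on the zero
set of that function. Indeed, the isolated zeros are countable, and at any
other zero the derivative is $0$ if it exists. Applying this to $\Psi$ and to
$\Phi$, we find that $\Phi=0$ a.e.\ on $\{\Psi=0\}$ and $\dot\Phi=0$ a.e.\ on
$\{\Phi=0\}$. This proves \eqref{singular}, and \eqref{feedback} follows.
\end{proof}

\begin{remark}[Theorem \ref{main} contains {\cite[Theorem V.2]{AMS}}]
That result is stated under hypotheses called (H0) and (H1), with $\Omega$ a
complete separable metric space. Translate the initial time to $0$ and replace
$\Omega$ by $\supp\mu$, which has full measure by separability. This leaves
$J$ unchanged, and Definition \ref{local} becomes the definition used in
\cite{AMS}.

In \cite{AMS}, the multifunction $U$ has a measurable graph and non-empty,
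compact, convex, uniformly bounded values. By (H0), uniformly in $\omega$, the
$f_i$ are Lipschitz with linear growth, and $g$ is measurable, bounded and
Lipschitz. Measurability of the $f_i$ in $\omega$ is tacit there, since
without it $J$ and $\Psi$ need not be defined. The existence of an admissible
control is assumed in \cite[Theorem III.2]{AMS} and is presupposed by (H1),
which refers to a given process. So {\bf (A0)} holds.

By (H1), $g(\cdot,\omega)$ is $C^1$ near $\bar x(T,\omega)$. Also, for a.e.\
$t$, the $f_i(\cdot,\omega)$ are $C^2$ on the ball of fixed radius $\delta$
around $\bar x(t,\omega)$, and $f_i''(\bar x(t,\omega),\omega)$ is bounded by
one constant for $\omega\in\supp\mu$. Since $\bar x(\cdot,\omega)$ is
continuous, these balls cover the whole curve, and the bound extends to every
$t$. So {\bf (A1)} holds. The continuity conditions in $\omega$ contained in
(H1) are not used.

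Finally, extend $p$ by zero outside $\supp\mu$. The result is a multiplier
with all the properties required in \cite[Theorems IV.1 and V.2]{AMS}.
\end{remark}

\section{Conclusions}\label{concl}
For problem $(P)$, existence under {\bf (A0)} follows from Lemma
\ref{estimate}. When {\bf (A1)} also holds, the Maximum Principle and the
singular feedback formula follow from that lemma and three applications of
Lemma \ref{product}. Every bound is uniform in $\omega$, so averaging requires
only Fubini's theorem and dominated convergence. This is why the parameter
space needs no topology. The argument does rely on the affine dependence on
the control, the convexity of $U(t)$ and the free final state, and it does not
replace the general Maximum Principle of \cite{BK}.

\end{document}
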